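\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Folk Theorem for Collusion Resistance and Fault Tolerance\\ in Noisy Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convention in a multi-agent system has to survive agents who secretly pool their gains and agents who follow arbitrary strategies, including strategies built to manipulate the rest. We determine which payoffs such a convention can have. Call a profile of public strategies $(k,t)$-resilient if no alliance of at most $k$ players can raise its total payoff, whatever up to $t$ other players do. We give a minmax description of the resilient payoffs of every finite repeated game whose public signal has full support and can be influenced by each player. The description is exact for long-run average payoffs. Under discounting it gives the limit of the approximately resilient payoffs. The key step shows that noise makes resilience rigid: after an initial phase, the faulty players can hardly raise or lower the expected payoff of anyone who conforms. It follows that with $n$ players and $k<n\le k+2t$, at most one payoff vector is resilient, and this bound is tight. In the public goods game, full cooperation resists alliances of every size for every multiplier $1<r<n$, provided that the signal identifies it, yet no profile tolerates even one faulty player. In the pairwise donation game with benefit $b$, cost $c$ and signals of full rank, resilient profiles exist exactly when $n\ge k+t+tb/(b-c)$. They lose at least a fraction $t/(n-1)$ of the surplus, however small the noise is.
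\end{abstract}

\section{Introduction}

Open multi-agent systems rely on conventions that self-interested agents find it best to follow. The folk theorem says that patient agents can sustain almost any feasible and individually rational outcome, even under noisy observation \citep{flm}. It guards against one rational deviator at a time, and two other dangers remain. Several agents may collude and share the proceeds. Other agents may be faulty or committed, and follow strategies unrelated to their payoffs. Distributed computing has long asked for equilibria that withstand both \citep{aiyer,adgh,halpern}, and fault tolerance has also been studied in implementation theory \citep{eliaz}.

Both dangers appear in the repeated public goods game. Work on equalizer and zero-determinant strategies shows that committed players can control the payoffs of others \citep{bns,pd,hilbe,pan}. \citet{lihao} showed that if the multiplier satisfies $r>n/2$, one committed player can cap the payoff of each opponent at the cooperative level. Her strategy also resists alliances that maximize their average payoff. They proposed this as a route to collusion problems in more general games. But the power they found is available to every participant, for any purpose. This raises a basic question: \emph{which outcomes can be sustained when any $k$ players may collude and any $t$ others may commit to arbitrary strategies?}

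Earlier results address parts of this question. \citet{aumann} and \citet{rubinstein} treat coalitions without side payments, under perfect monitoring and without faults. \citet{aliliu} study coalitions that block openly for one period at a time, and show that secret side payments guarantee a coalition its minmax. \citet{swapples} prove anti-folk theorems for large populations with committed players who always take the same action. We know of no characterization of the payoffs that withstand arbitrary faults.

In this work we answer the question for every finite game with noisy public monitoring, for conventions that depend on the public history. Our first result is a rigidity theorem. A faulty player who can move the payoff of a rational one can offer him a bargain: deviate and I will help you, conform and I will hurt you. To outbid this offer, the convention must make a single noisy signal matter as much as the offer does. Bounded payoffs cannot do that round after round, so the faulty player's leverage must vanish. A resilient convention therefore has to act, in the long run, as an equalizer that fixes the payoff of every conforming player. Our second result turns this into an exact characterization of the resilient long-run payoffs. For discounted games we characterize the limit payoffs of approximately resilient profiles. We do not characterize those of exactly resilient ones.

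These results have several consequences. First, they hold for all $k$ and $t$ without any dimension condition on the payoffs. Second, they show that equalizers, which are usually viewed as tools of manipulation, are the necessary defence against it. Third, they give a tight universal threshold: for $k<n$, a choice between resilient outcomes requires $n>k+2t$. Finally, they separate the two dangers. In the public goods game, collusion can be resisted for all $1<r<n$ when the signal identifies full cooperation, while a single fault defeats every convention. Pairwise exchange on a complete network, with signals of full rank, tolerates a linear number of both.

Several tools come from earlier work. The variation of a bounded martingale is used in a similar way by \citet{am}, \citet{flp} and \citet{swmonitoring}. Our minmax condition over indistinguishable deviations adapts the joint rationality of \citet{rt}, and is related to the individual rationality condition of \citet{hl}. We pass from it to scores by a duality argument of the kind used by \citet{ro}. We then apply the approachability method of \citet{blackwell} in the form of \citet{hm}. Making a player's payoff insensitive to hidden states is also the idea behind belief-free equilibrium \citep{piccione,ev}. Here insensitivity to the faulty players is derived, and it settles the whole payoff set.

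\section{Repeated Games with Colluding and Faulty Players}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a finite action set $A_i$. Put $A=\prod_iA_i$, and let $X=\prod_i\Delta(A_i)$ be the set of mixed action profiles. The expected stage payoff is $u:A\to\mathbb R^n$. After each round everyone sees a signal $y$ from a finite set $Y$, drawn from $p(\cdot\mid a)$. We extend $u$ and $p$ linearly to $\Delta(A)$.

Except in the section on social dilemmas, we assume $u_i\in[0,1]$. A positive affine change common to all players achieves this and only rescales the errors below. We write $e_j$ for the $j$-th unit vector, $\one_S=\sum_{j\in S}e_j$ and $v(S)=\one_S\cdot v$.

\begin{definition}[Noisy Monitoring]\label{def:noisy}
Monitoring is \emph{noisy} if the following two conditions hold.\\
(1) There is $\varepsilon>0$ with $p(y\mid a)\ge\varepsilon$ for all $y$ and $a$.\\
(2) For every $x\in X$ and every player $j$, some $a_j$ has $p(\cdot\mid a_j,x_{-j})\ne p(\cdot\mid x)$.\\
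It has \emph{full rank} if distinct elements of $\Delta(A)$ give distinct signal laws.
\end{definition}

By compactness there is $d\in(0,1]$ such that the two laws in (2) can always be made at least $d$ apart in total variation. We assume noisy monitoring unless we say otherwise, and full rank only where stated.

The standard example is implementation error. Each player has at least two actions, each action is independently replaced by a uniformly random one with a small positive probability, and the realized profile is announced. This monitoring is noisy and has full rank. Announcing only the realized number of cooperators in a public goods game is also noisy.

A \emph{profile} $\sigma$ assigns a mixed action profile $\sigma(h)\in X$ to each finite sequence $h$ of signals. A deviating group may use a more general strategy. It chooses its joint action as a function of the past signals and of a random seed hidden from the other players.

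Let $a^m$ be the action profile in round $m$. For $\delta<1$ the payoff vector is
\[
\pi=(1-\delta)\sum_{m\ge1}\delta^{m-1}\,\E u(a^m).
\]
For $\delta=1$ it is the long-run average, namely the limit of $\frac1K\sum_{m\le K}\E u(a^m)$ along a fixed free ultrafilter. This selects a limit point in a linear way, and our results do not depend on the selection. In both cases $\pi$ is linear and monotone in the sequence of expected stage payoffs, and the first $s$ rounds have total weight at most $s(1-\delta)$. We write $\pi_S$ for the total payoff of a group $S$.

Fix integers $k\ge1$ and $t\ge0$ with $k+t\le n$. A pair $(S,F)$ is \emph{admissible} if $S$ and $F$ are disjoint, $1\le|S|\le k$ and $|F|\le t$. We call $S$ the alliance and $F$ the faulty set. Nobody else knows who they are.

\begin{definition}[Resilience]\label{def:res}
A profile $\sigma$ is \emph{$(k,t)$-resilient with error $\eta$} if, for every admissible $(S,F)$ and all strategies $\tau_S$ and $\tau_F$, which may read the same seed,
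\begin{equation}\label{eq:res}
\pi_S(\tau_S,\tau_F,\sigma_{-(S\cup F)})\le\pi_S(\tau_F,\sigma_{-F})+\eta .
\end{equation}
It is \emph{resilient} if this holds with $\eta=0$.
\end{definition}

For $(k,t)=(1,0)$ this is Nash equilibrium. The alliance maximizes its total payoff, as in \citet{lihao}. The definition only asks that conforming be a best response. It does not ask that conforming players be protected from harm.

\section{Resilient Strategies}

We begin by showing that such protection follows anyway. So does its opposite: the faulty players cannot help either.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let monitoring be noisy, and let $\sigma$ be $(k,t)$-resilient with error $\eta$ at some $\delta\in(0,1]$, with payoff $v$. Fix an admissible pair $(S,F)$ and an integer $s\ge1$, and put
\[
\rho=\frac1d\Big(\eta+2ks(1-\delta)+\frac{k}{\varepsilon\sqrt s}\Big).
\]
Suppose that everyone follows $\sigma$ in the first $s$ rounds.\\
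(1) If afterwards only members of $S\cup F$ deviate, then $\pi_S\le v(S)+\rho$.\\
(2) If afterwards only members of $F$ deviate, then $\pi_S\ge v(S)-\rho$.
\end{theorem}

\begin{proof}
Put $\kappa=ks(1-\delta)$. Let $\pi'_S$ be the part of $\pi_S$ earned after round $s$, so that $0\le\pi_S-\pi'_S\le\kappa$. For $h\in Y^s$, let $U(h)$ be the supremum of $\pi'_S$ after $h$ over the strategies of $S\cup F$. Let $L(h)$ be its infimum over the strategies of $F$. In each case the remaining players follow $\sigma$. Expectations below are taken under $\sigma$. We have $0\le L\le U\le k$ and
\begin{equation}\label{eq:sandwich}
\E L\le\pi'_S(\sigma)\le\E U .
\end{equation}

\emph{A round that matters little.} For $0\le m\le s$, let $U_m$ and $L_m$ be the conditional expectations of $U$ and $L$ given the first $m$ signals. Martingale increments are orthogonal, and $U$ and $L$ each have variance at most $k^2/4$. So some round $m\in\{1,\dots,s\}$ satisfies
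\[
\E(U_m-U_{m-1})^2+\E(L_m-L_{m-1})^2\le\frac{k^2}{2s}.
\]
For this $m$, put $J=|U_m-U_{m-1}|+|L_m-L_{m-1}|$. By Cauchy--Schwarz, $\E J\le k/\sqrt s$.

\emph{The bargain.} Fix $j\in S$. For each $g\in Y^{m-1}$, let $p_g=p(\cdot\mid\sigma(g))$. Choose an action $a_j(g)$ such that $p'_g=p(\cdot\mid a_j(g),\sigma_{-j}(g))$ is at least $d$ from $p_g$ in total variation. Then the set $B_g=\{y:p'_g(y)>p_g(y)\}$ satisfies $p'_g(B_g)-p_g(B_g)\ge d$.

Fix $\xi>0$. For each $h\in Y^s$, choose a strategy $\tau^+(h)$ of $S\cup F$ that comes within $\xi$ of $U(h)$, and a strategy $\tau^-(h)$ of $F$ that comes within $\xi$ of $L(h)$. Let $g$ denote the first $m-1$ signals of $h$, and $y$ its $m$-th signal. Define two strategies.
\begin{itemize}
\item Under $\tau_F$, the faulty set follows $\sigma$ for $s$ rounds. It then plays its part of $\tau^+(h)$ if $y\in B_g$, and plays $\tau^-(h)$ otherwise.
\item Under $\tau_S$, the alliance follows $\sigma$ for $s$ rounds, except that $j$ plays $a_j(g)$ in round $m$. It then plays its part of $\tau^+(h)$ if $y\in B_g$, and follows $\sigma$ otherwise.
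\end{itemize}

Put $W(g,y)=U_m(g,y)$ for $y\in B_g$, and $W(g,y)=L_m(g,y)$ otherwise. The law of $g$ is the same as under $\sigma$. So is the law of the signals in rounds $m+1,\dots,s$ given $(g,y)$. Hence, against $\tau_F$, playing $\tau_S$ gives
\[
\pi'_S\ge\E\sum_yp'_g(y)W(g,y)-\xi .
\]
If the alliance conforms, it receives at most $U(h)$ when $y\in B_g$ and at most $L(h)+\xi$ otherwise. So conforming gives
\[
\pi'_S\le\E\sum_yp_g(y)W(g,y)+\xi .
\]
Apply \eqref{eq:res} and let $\xi\to0$ to obtain
\begin{equation}\label{eq:bargain}
\E\sum_y\big(p'_g(y)-p_g(y)\big)W(g,y)\le\eta+\kappa .
\end{equation}

\emph{The leverage is small.} In the sum in \eqref{eq:bargain}, replace $U_m$ and $L_m$ by $U_{m-1}$ and $L_{m-1}$. The sum becomes
\[
\big(p'_g(B_g)-p_g(B_g)\big)(U_{m-1}-L_{m-1})\ge d\,(U_{m-1}-L_{m-1}).
\]
Since $|p'_g(y)-p_g(y)|\le1\le p_g(y)/\varepsilon$, the replacement changes the expectation by at most $\E J/\varepsilon$. Therefore
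\[
\E U-\E L\le\frac1d\Big(\eta+\kappa+\frac{k}{\varepsilon\sqrt s}\Big)\le\rho-\kappa .
\]
In case (1), inequality \eqref{eq:sandwich} gives $\pi_S\le\E U+\kappa\le\E L+\rho\le v(S)+\rho$. In case (2), it gives $\pi_S\ge\E L\ge\E U-\rho+\kappa\ge v(S)-\rho$.
\end{proof}

For a resilient profile at $\delta=1$, the bound $\rho$ tends to zero as $s$ grows. Taking $S=\{j\}$, we see that the payoff of a conforming player is eventually pinned at $v_j$ from both sides.

Theorem \ref{thm:rigid} replaces the comparison in \eqref{eq:res}, whose two sides both depend on $\tau_F$, by a list of fixed bounds. A convention must meet all of them without knowing which group it faces.

\begin{definition}[Threats and Disguises]\label{def:M}
A \emph{threat} is a pair $\theta=(G_\theta,\lambda_\theta)$ of a group and a weight vector, of one of two kinds:
\begin{itemize}
\item a \emph{cap} $(S\cup F,\one_S)$, where $(S,F)$ is admissible;
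\item a \emph{floor} $(F,-e_j)$, where $|F|\le t$ and $j\notin F$.
\end{itemize}
Let $\Theta$ be the set of threats. Given $q\in\Delta(\Theta)$ and $x\in X$, a \emph{disguise} is a family of distributions $\beta_\theta\in\Delta(A_{G_\theta})$, one for each $\theta$ in the support of $q$, such that the signal law $p(\cdot\mid\beta_\theta,x_{-G_\theta})$ does not depend on $\theta$. Put
\[
\Phi(q)=\inf_{x\in X}\ \max_{\text{\rm disguises }\beta}\ \sum_\theta q_\theta\,\lambda_\theta\cdot u(\beta_\theta,x_{-G_\theta}),
\]
\begin{equation}\label{eq:M}
M_{k,t}=\Big\{v\in\mathbb R^n:\ \Phi(q)\le\sum_\theta q_\theta\,\lambda_\theta\cdot v\ \text{ for all }q\in\Delta(\Theta)\Big\}.
\end{equation}
\end{definition}

Conforming to $x$ is always a disguise, so the inner maximum is a feasible and bounded linear program. The set $M_{k,t}$ is closed and convex. The threats $(\{j\},e_j)$ and $(\emptyset,-e_j)$ show that it lies in $[0,1]^n$. In particular, $|\lambda_\theta\cdot(u(a)-v)|\le k$ for $v\in M_{k,t}$.

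Two lemmas prepare the construction of resilient profiles. The first provides public scores that bound the gain of each threat in expectation, while a chosen average of the scores is small for every signal.

\begin{lemma}\label{lem:score}
Let $v\in M_{k,t}$ and $\eta>0$. There is a constant $C$ such that for every $q\in\Delta(\Theta)$ there are $x\in X$ and functions $\varphi_\theta:Y\to[-C,C]$ with
\begin{align}
\lambda_\theta\cdot\big(u(a_{G_\theta},x_{-G_\theta})-v\big)&\le\sum_yp(y\mid a_{G_\theta},x_{-G_\theta})\varphi_\theta(y)&&\text{for all }\theta,\ a_{G_\theta},\label{eq:score1}\\
\sum_\theta q_\theta\varphi_\theta(y)&\le\eta&&\text{for all }y.\label{eq:score2}
\end{align}
\end{lemma}

\begin{proof}
Fix $q$. Choose $x$ that attains $\Phi(q)$ within $\eta/2$, and write $g_\theta(a_{G_\theta})$ for the left side of \eqref{eq:score1}. In this paragraph $\theta$ ranges over the support of $q$. Consider the linear program that maximizes
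\[
\sum_\theta q_\theta\sum_{a_{G_\theta}}\beta_\theta(a_{G_\theta})\,g_\theta(a_{G_\theta})
\]
over $\beta_\theta\ge0$ and $\nu\in\Delta(Y)$, subject to
\[
\sum_{a_{G_\theta}}\beta_\theta(a_{G_\theta})\,p(y\mid a_{G_\theta},x_{-G_\theta})=\nu(y)\quad\text{for all }\theta,\ y.
\]
Its feasible families $\beta$ are exactly the disguises, so its value is at most $\eta/2$. By duality there are functions $\psi_\theta:Y\to\mathbb R$ with
\[
q_\theta g_\theta(a_{G_\theta})\le\sum_yp(y\mid a_{G_\theta},x_{-G_\theta})\psi_\theta(y),
\qquad\sum_\theta\psi_\theta(y)\le\eta/2 .
\]

Set $\varphi_\theta=\psi_\theta/q_\theta$ on the support of $q$, and $\varphi_\theta\equiv k$ off it. Then \eqref{eq:score1} holds, and \eqref{eq:score2} holds with $\eta/2$ in place of $\eta$. Condition \eqref{eq:score1} does not involve $q$, so the same $(x,\varphi)$ works on a neighborhood of $q$. Finitely many such neighborhoods cover $\Delta(\Theta)$, which gives $C$.
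\end{proof}

\begin{lemma}\label{lem:block}
Let $v\in M_{k,t}$ and $\eta>0$. There are an integer $K$ and a profile for $K$ rounds with the following property. For every threat $\theta$, however $G_\theta$ plays while the others conform,
\[
\E\sum_{m=1}^K\lambda_\theta\cdot\big(u(a^m)-v\big)\le2\eta K .
\]
\end{lemma}

\begin{proof}
The players keep a public account $R_\theta$ for each threat, starting at zero. Let $R^+$ be the vector of positive parts. In each round, take $q$ proportional to $R^+$, or a fixed $q$ if $R^+=0$. Play the profile $x$ that Lemma \ref{lem:score} assigns to $q$. After the signal $y$, add $\omega_\theta=\varphi_\theta(y)-\eta$ to each $R_\theta$.

By \eqref{eq:score2}, $R^+\cdot\omega\le0$ for every signal. Hence
\[
\|(R+\omega)^+\|^2\le\|R^++\omega\|^2\le\|R^+\|^2+|\Theta|(C+\eta)^2 .
\]
After $K$ rounds every account is at most $(C+\eta)\sqrt{|\Theta|K}$, whatever signals occurred. Choose $K$ so that this is at most $\eta K$.

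Now suppose that only $G_\theta$ deviates. Given the past and the seed, the actions of the others have the prescribed law $x_{-G_\theta}$. So \eqref{eq:score1} bounds the expected sum in the statement by the expected sum of the scores. That sum equals $\E R_\theta+\eta K\le2\eta K$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Folk Theorem]\label{thm:main}
In a finite game with noisy monitoring, the following are equivalent for $v\in\mathbb R^n$.\\
(1) $v\in M_{k,t}$.\\
(2) At $\delta=1$, $v$ is the payoff of a $(k,t)$-resilient profile.\\
(3) There are $\delta_l\uparrow1$, $\eta_l\to0$ and profiles that are $(k,t)$-resilient with error $\eta_l$ at $\delta_l<1$, whose payoffs converge to $v$.

Moreover, the profile in (2) can be chosen so that, after every history, it is resilient and each conforming player $j$ earns exactly $v_j$ whatever up to $t$ others do. For each $\eta>0$, one profile has both of these properties up to error $\eta$, after every history, for all $\delta$ in some interval $[\delta_0,1]$ with $\delta_0<1$.
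\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\sigma$ be resilient with error $\eta$ at $\delta\le1$, with payoff $v'$. Fix $q\in\Delta(\Theta)$ and $s\ge1$. For each history $h$, choose a maximizing disguise $\beta(h)$ at $x=\sigma(h)$. For $\theta$ in the support of $q$, let $G_\theta$ follow $\sigma$ for $s$ rounds and play $\beta_\theta(h)$ after each later history $h$. Denote the resulting payoff by $\pi^\theta$ and the expectation by $\E_\theta$.

The sequence of signals has the same law for all these $\theta$. Consequently, in each round $m>s$,
\[
\sum_\theta q_\theta\,\lambda_\theta\cdot\E_\theta u(a^m)
=\E\sum_\theta q_\theta\,\lambda_\theta\cdot u\big(\beta_\theta(h),\sigma_{-G_\theta}(h)\big)\ge\Phi(q),
\]
where $\E$ refers to the common law of the history $h$ before round $m$. In the first $s$ rounds the left side is at least $-k\ge\Phi(q)-2k$.

Theorem \ref{thm:rigid} gives $\lambda_\theta\cdot\pi^\theta\le\lambda_\theta\cdot v'+\rho$. Here we use part (1) for caps, and part (2) with $S=\{j\}$ for floors. Thus
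\[
\Phi(q)-2ks(1-\delta)\le\sum_\theta q_\theta\,\lambda_\theta\cdot\pi^\theta\le\sum_\theta q_\theta\,\lambda_\theta\cdot v'+\rho .
\]
Under (2), take $\eta=0$ and $\delta=1$. Under (3), let $l\to\infty$. In both cases, letting $s\to\infty$ then gives (1).

\emph{Sufficiency.} Let $v\in M_{k,t}$. Repeat the block of Lemma \ref{lem:block} forever. The first $m$ rounds after any history consist of complete blocks and at most two incomplete ones. So, however $G_\theta$ plays, the expected sum of $\lambda_\theta\cdot(u-v)$ over these rounds is at most $2\eta m+2kK$. Summation by parts yields
\begin{equation}\label{eq:allthreats}
\lambda_\theta\cdot(\pi-v)\le\eta':=2\eta+2kK(1-\delta).
\end{equation}

By the caps, the left side of \eqref{eq:res} is at most $v(S)+\eta'$. By the floors, conforming gives the alliance at least $v(S)-k\eta'$. The profile is therefore resilient with error $(k+1)\eta'$ after every history. If only $F$ deviates and $j\notin F$, the threats $(F\cup\{j\},e_j)$ and $(F,-e_j)$ give $|\pi_j-v_j|\le\eta'$. Since $\eta$ is arbitrary, this proves the last sentence of the theorem, and also (3).

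For (2), let $K_l$ be the block length for $\eta=1/l$. Play blocks of type $1$, then of type $2$, and so on. Move to type $l+1$ only after at least one block of type $l$ and at least $lK_{l+1}$ rounds in total. The block containing round $m$ then has length $o(m)$, and its type tends to infinity. After any fixed history, the expected sum of $\lambda_\theta\cdot(u-v)$ over $m$ rounds is thus at most $o(m)$. So \eqref{eq:allthreats} holds at $\delta=1$ with $\eta'=0$, and the preceding paragraph gives the exact conclusions.
\end{proof}

\citet{adgh} use a stronger notion of collusion, under which no single member of the alliance may gain. To obtain it, replace the objective $\one_S$ by each $e_j$ with $j\in S$, both in \eqref{eq:res} and in the caps. The proofs of Theorems \ref{thm:rigid} and \ref{thm:main} apply unchanged, since they use only that the objective is a sum of payoffs of members of $S$. It is also common to require immunity, meaning that the faulty players cannot lower the payoffs of the others. The profiles above are immune, so under noisy monitoring this requirement does not change the set of long-run payoffs.

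With full rank, the disguises can be eliminated. For $T\subseteq N$ and $\lambda\in\mathbb R^n$, define the weighted minmax
\[
w_T(\lambda)=\min_{x_{-T}}\ \max_{a_T}\ \lambda\cdot u(a_T,x_{-T}),
\]
where the players outside $T$ randomize independently.

\begin{corollary}\label{cor:closed}
Every $v\in M_{k,t}$ satisfies $w_T(\lambda)\le\lambda\cdot v$ in both of the following cases.\\
{\rm(E)} $|T|\le t$, and $\lambda\in\mathbb R^n$ has $\lambda_i\ge0$ for all $i\in T$.\\
{\rm(C)} $|T|>t$, and $\lambda$ lies in the convex hull of $\{\one_S:|S|\le k,\ |T\setminus S|\le t\}$.\\
If monitoring has full rank, these inequalities characterize $M_{k,t}$.
\end{corollary}

\begin{proof}
Let $\Lambda_T$ be the cone generated by the vectors $\lambda_\theta$ with $G_\theta\supseteq T$. If $|T|\le t$, its generators include every $e_j$, and include $-e_j$ exactly when $j\notin T$. So $\Lambda_T$ is the cone in (E). If $|T|>t$, no floor qualifies, and the generators are the vectors listed in (C). By homogeneity, the stated conditions say that $w_T(\lambda)\le\lambda\cdot v$ on $\Lambda_T$ for every $T$.

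Let $\lambda=\sum_\theta q_\theta\lambda_\theta$, and suppose that every group in the support of $q$ contains $T$. Letting only $T$ deviate, to the same $a_T$ under each threat, is a disguise. Hence $\Phi(q)\ge w_T(\lambda)$, which proves necessity.

Now assume full rank. Given $q$, let $T$ be the intersection of the groups in its support. In a disguise, all threats induce the same distribution $\mu\in\Delta(A)$. Each $i\notin T$ lies outside one of the groups, so under $\mu$ the action $a_i$ has law $x_i$ and is independent of $a_{-i}$. Factoring out these players one at a time shows that $\mu$ is the product of $x_{-T}$ with a distribution on $A_T$. Therefore $\Phi(q)=w_T(\lambda)$.
\end{proof}

For $T=\emptyset$, condition (E) says that $v$ is feasible. In general it is Blackwell's condition for the players outside $T$ to hold each of their own payoffs exactly at $v_j$ while keeping each member of $T$ at or below $v_i$. Condition (C) accounts for silent partners. When $T$ deviates, the others must hold down at once every alliance that could be behind the deviation.

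\begin{corollary}\label{cor:threshold}
If $k<n\le k+2t$, then $M_{k,t}$ contains at most one point.
\end{corollary}

\begin{proof}
Let $v\in M_{k,t}$ and $|S|=k$. Split $N\setminus S$ into sets $F$ and $F'$ of size at most $t$. Apply (C) to $T=S\cup F$ and $\lambda=\one_S$, and apply (E) to $T=F'$ and $\lambda=-\one_S$. This gives
\[
\min_{x_{F'}}\max_{a_{S\cup F}}\one_S\cdot u\ \le\ v(S)\ \le\ \max_{x_{S\cup F}}\min_{a_{F'}}\one_S\cdot u .
\]
The right side is at most the left side, so the game determines $v(S)$. Since $1\le k<n$, the sums over all sets of size $k$ determine $v$.
\end{proof}

\section{Resilient Cooperation in Social Dilemmas}

In the public goods game, each player chooses $a_i\in\{0,1\}$ and receives $u_i=\alpha\sum_ja_j-a_i$, where $\alpha=r/n$ and $1<r<n$. We say that the signal \emph{identifies full cooperation} if no other element of $\Delta(A)$ has the same signal law. This holds under full rank. It also holds when only the realized number of cooperators is announced under implementation errors, because full cooperation uniquely maximizes the mean of that number.

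\begin{theorem}\label{thm:pgg}
Consider the public goods game with noisy monitoring and any $1<r<n$.\\
(1) If the signal identifies full cooperation, then $(r-1)\one_N\in M_{k,0}$ for every $k\le n$.\\
(2) If $t\ge1$, then $M_{k,t}$ is empty.
\end{theorem}

\begin{proof}
(1) Let $v=(r-1)\one_N$ and fix $q$. With $t=0$, every floor has an empty group. If the support of $q$ contains a floor, let $x$ be full cooperation. Every disguise must then reproduce its signal law, so nobody deviates and the inequality in \eqref{eq:M} holds. Otherwise all threats in the support have the form $(S,\one_S)$, and we let $x$ be full defection. Then $S$ earns at most $|S|\max\{0,\alpha|S|-1\}\le v(S)$.

(2) Suppose that $v\in M_{k,t}$. By feasibility, $v=u(\bar x)$ for some vector $\bar x\in[0,1]^n$ of contribution probabilities. For any $\lambda$,
\[
\lambda\cdot u(x)=\sum_ig_ix_i,\qquad\text{where }g_i=\alpha\sum_j\lambda_j-\lambda_i .
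\]
Hence $w_{\{f\}}(\lambda)=\max\{g_f,0\}+\sum_{i\ne f}\min\{g_i,0\}$. We apply (E) with $T=\{f\}$. Let $\lambda^f$ have entry $(n-1)\alpha-1$ at $f$ and $-\alpha$ elsewhere. For this vector, $g_f=1-r$ and $g_i=0$ for $i\ne f$.

If $(n-1)\alpha\ge1$, then (E) applies to $\lambda^f$ and gives $0\le(1-r)\bar x_f$. This holds for every $f$, so $\bar x=0$ and $v=0$. But $\lambda=\one_{N\setminus\{f\}}$ has $w_{\{f\}}(\lambda)=(n-1)\alpha>0=\lambda\cdot v$, a contradiction.

If $(n-1)\alpha<1$, then (E) applies to $-\lambda^f$ and gives $r-1\le(r-1)\bar x_f$. So $v=(r-1)\one_N$. But $\lambda=-\one_{N\setminus\{f\}}$ has $w_{\{f\}}(\lambda)=0>\lambda\cdot v$, again a contradiction.
\end{proof}

Part (1) shows that the bound $r>n/2$ is not needed for collusion resistance once the whole group follows the convention. Part (2) shows how far a committed player's power extends. Against any profile, including universal defection, some player has a strategy that makes another one abandon it. By Theorem \ref{thm:main} and compactness, the gain from abandoning it stays bounded away from zero as $\delta\to1$.

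The outcome is different when help can be directed. In the \emph{pairwise donation game}, each player chooses a set of other players to give to. Each gift costs the donor $c>0$ and brings the recipient $b>c$. Full cooperation pays $(n-1)(b-c)$ to everyone.

\begin{theorem}\label{thm:donation}
In the pairwise donation game with noisy monitoring of full rank, $z\one_N\in M_{k,t}$ if and only if
\begin{equation}\label{eq:interval}
(k-1)(b-c)+tb\ \le\ z\ \le\ (n-1-t)(b-c).
\end{equation}
The set $M_{k,t}$ is nonempty if and only if $n\ge k+t+tb/(b-c)$. In that case the largest average payoff in it is $(n-1-t)(b-c)$.
\end{theorem}

\begin{proof}
We use Corollary \ref{cor:closed}. For necessity, take disjoint sets with $|S|=k$ and $|F|=t$. If each member of $S\cup F$ gives exactly to the other players in $S$, then every member of $S$ earns at least $(k-1)(b-c)+tb$. So (C) gives the lower bound. If $F$ gives nothing, the other players earn at most $(n-1-t)(b-c)$ on average. So (E) with $\lambda=-\one_{N\setminus F}$ gives the upper bound.

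Now assume \eqref{eq:interval}. To verify (C), let the players outside $T$ give nothing. A set $S$ with $|S|\le k$ and $|T\setminus S|\le t$ then earns at most $(k-1)(b-c)+tb\le z$ per member.

To verify (E), note that $\lambda\cdot u$ is a sum of terms that each depend on one player's action. The minimum and maximum in $w_T$ therefore commute. It suffices to find, for each $a_T$, a reply with $u_j=z$ for $j\notin T$ and $u_i\le z$ for $i\in T$.

Put $H=N\setminus T$. We have $|H|\ge2$: for $t=0$ this is $n\ge2$, and for $t\ge1$ it follows from \eqref{eq:interval}. Let nobody in $H$ give to $T$, so that each member of $T$ earns at most $tb\le z$. Let $B_j\in[0,tb]$ be the benefit that $j\in H$ receives from $T$, and let every other member of $H$ give to $j$ with probability $\zeta_j$. Then $u_j=z$ is equivalent to
\[
\zeta_j=\frac{z-B_j+c\sum_{i\in H\setminus\{j\}}\zeta_i}{b(|H|-1)} .
\]
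Since $tb\le z\le(|H|-1)(b-c)$, the right side maps $[0,1]^H$ continuously into itself. A fixed point gives the required reply.

Finally, the set described by (E) and (C) is convex and invariant under permutations of the players. Averaging any of its points over permutations gives a point $z\one_N$ in it. The remaining claims follow from \eqref{eq:interval}.
\end{proof}

For $b=2c$ the threshold is $n\ge k+3t$. If $n>k+2t$ and $c<b/(t+1)$, the interval \eqref{eq:interval} has positive length. So Corollary \ref{cor:threshold} is tight.

The loss of a fraction $t/(n-1)$ of the surplus is incurred even when nobody is faulty, and it does not shrink with the noise. Without noise it can disappear. To see this, take $k=1$, assume that \eqref{eq:interval} has a solution, and let actions be observed perfectly. Let each player give exactly to those who have never departed from this rule.

After a first departure, a player earns at most $tb$ per round. Had he conformed, he would have earned at least $(n-1-t)(b-c)\ge tb$ per round, apart from at most one unreturned gift to each faulty player. His total gain is bounded over all horizons. So full cooperation is $(1,t)$-resilient at $\delta=1$, and the full support assumption in Theorem \ref{thm:main} cannot be dropped.

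Tolerance of a linear number of adversaries extends to other pairwise games. Suppose that each edge of a graph on $N$ carries the same finite symmetric two-player game, with payoffs in $[0,1]$. Each player chooses one action per edge and receives the sum of her edge payoffs.

\begin{proposition}\label{prop:network}
Let monitoring be noisy with full rank, and let $\gamma>0$. Suppose that the square $[z-\gamma,z+\gamma]^2$ is feasible in the edge game, whose mixed minmax is at most $z-\gamma$. If every degree is at least $(k+t)(1+1/\gamma)$, then the vector with $v_i=z\deg(i)$ lies in $M_{k,t}$.
\end{proposition}

\begin{proof}
In both (E) and (C) we have $|T|\le k+t$ and $\lambda_i\ge0$ on $T$. We bound the contribution of each edge $\{i,j\}$ to $\lambda\cdot(u-v)$.

If neither end is in $T$, let the two players choose an action pair that minimizes this contribution. It is then at most $-\gamma(|\lambda_i|+|\lambda_j|)$. If only $j$ is in $T$, let $i$ minmax $j$, so that it is at most $|\lambda_i|-\gamma|\lambda_j|$. If both ends are in $T$, it is at most $|\lambda_i|+|\lambda_j|$.

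Thus $|\lambda_i|$ has coefficient $-\gamma$ for each neighbor outside $T$ and coefficient $1$ for each neighbor in $T$. Its total coefficient is at most $(k+t)-\gamma(\deg(i)-k-t)\le0$. Corollary \ref{cor:closed} completes the proof.
\end{proof}

\section{Conclusions and Future Work}

We have characterized the long-run payoffs that public strategies can sustain against $k$ colluding and $t$ faulty players in any finite game with noisy monitoring. Noise forces a convention that is merely a best response to faults to neutralize them. The resilient payoffs are therefore those at which the group can pin every conforming player and cap every alliance. Whether this is possible depends on the game: it never is for the public goods game with a fault, while pairwise exchange allows it up to a sharp threshold.

Three questions remain open. Under discounting, the limit payoffs of exactly resilient profiles lie in $M_{k,t}$, but we have not determined when they fill it. Conventions that use private information or a mediator may sustain further payoffs. It is also natural to ask what rigidity implies in stochastic games, where a faulty player can change the state permanently before play has settled.

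\end{document}
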